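# When one Lipschitz function is enough: A short convergence proof for noise-robust blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust Blackbox Optimization (RBO), due to Choromanski et al., performs gradient ascent with gradients decoded by linear programming from partly corrupted function values. Its main guarantee is an average optimality gap of at most $\frac{13}{2}BL/\sqrt T$, and the existing proof rests on the LP decoding theorem of Dwork, McSherry and Talwar. We give a short proof that uses no decoding theorem, nets, order statistics or concentration of measure. One piecewise linear function absorbs both the adversary and the Taylor error, and one application of Markov's inequality controls it in all directions. We obtain the guarantee with its original radii, step sizes and constant when up to 23% of the measurements are corrupted. After the radii are multiplied by a constant, we obtain it for every fraction below the threshold $\rho^*=0.239\ldots$. An example shows that such a rescaling is necessary near $\rho^*$, and that the endpoint $\rho^*$, which the original statement includes, must be excluded.

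## I. INTRODUCTION

We study the problem

$$\max_{\theta\in\Theta}F(\theta),\qquad \Theta\subset\mathbb R^d,$$

where the concave function $F$ is accessible only through its values and an adversary may overwrite a fraction $\rho$ of them. The RBO algorithm ([1], [2]) queries $F$ at random perturbations of the current point, fits a gradient by $\ell_1$ regression (LP decoding) and takes a projected step. Theorem 1 of [1] asserts convergence at rate $1/\sqrt T$ for corruption fractions up to $\rho^*\approx0.239$.

The difficult part is to show that the fitted gradient is accurate, and [1] imports this from Dwork, McSherry and Talwar [3]. Their theorem was extended to $\ell_p$ decoding in [4]. The simplest proof of it that we know is by Karmalkar and Price [5]. They prove concentration for the sums of the largest and of the smallest entries of a Gaussian sample, and take a union bound over a net. They then pass to the whole sphere by a geometric expansion and a bound on the row norms, and estimate the remaining margin by expanding Gaussian quantiles around $\rho^*$. The resulting error bound has an unspecified constant, so it does not by itself yield the constant $13/2$.

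Our proof of gradient recovery has three steps, all concerning one explicit function $\psi_u(g)$ of a direction $u$ and a perturbation $g$:

- If the decoder makes a large error in direction $u$, then $\sum_i\psi_u(g_i)$ is small. The set of corrupted measurements disappears at this step, so nothing has to be sorted or enumerated.
- The mean of $\psi_u$ is large. This follows from the definition of $\rho^*$ and the area of a triangle.
- Since $\psi_u$ is Lipschitz, the deviation of the sum in all directions at once is controlled by the length of one Gaussian vector.

The tools are classical. The first step combines the weighted-median optimality condition for $\ell_1$ regression with the inequality $|x|\le a+(|x|-a)_+$, familiar from conditional value-at-risk [6]. The third is symmetrization followed by the contraction principle [7, Lemma 6.3 and Theorem 4.12], and we prove both in the form needed. Applying them to a Lipschitz minorant is the idea of Mendelson's small-ball method [8]. Uniform deviation bounds on the sphere are also used for $\ell_1$ regression in [9, Theorem 4.1], at a sufficiently small corruption rate. The ascent argument is the usual one [10]. Our contribution is the choice of $\psi_u$, which lets these tools reach the sharp threshold and handle the Taylor error in the same estimate.

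Section II recalls the algorithm. Section III states the convergence theorem and explains how the formulation in [1] has to be corrected. The Appendix contains complete proofs.

## II. THE RBO ALGORITHM WITH LP DECODING

Theorem 1 of [1] concerns RBO with $\ell_1$ loss, no regularization and no sample reuse ($p=1$, $\alpha=0$, $\tau=0$ in its notation). We divide the regression objective by the radius $\delta_t$, which does not change its minimizers. Throughout, $\|\cdot\|$ is the Euclidean norm and $z_+=\max\{z,0\}$.

> **Algorithm 1** RBO with LP decoding
>
> **Input:** $\theta_0\in\Theta$, number of perturbations $k$, radii $\delta_t>0$, step sizes $\eta_t>0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw fresh independent $g_1,\dots,g_k\sim\mathcal N(0,I_d)$.
> 2. Receive $y_i=\big(F(\theta_t+\delta_tg_i)-F(\theta_t)\big)/\delta_t$ for $i\notin S$, and arbitrary $y_i$ for $i\in S$, where $|S|\le\rho k$.
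> 3. Let $v_t$ be any minimizer of $\sum_{i=1}^k|\langle g_i,v\rangle-y_i|$ over $v\in\mathbb R^d$.
> 4. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\eta_tv_t$ onto $\Theta$.

The adversary may choose $S$ and the corrupted values knowing $F$, the past and the current perturbations. Gaussian queries can leave $\Theta$, so concavity and smoothness of $F$ are understood to hold on $\mathbb R^d$.

## III. CONVERGENCE RESULTS

**Definition 1 (threshold $\rho^*$):** Let $X\sim\mathcal N(0,1)$ and $a=\sqrt{2\ln2}=1.177\ldots$, so that

$$\mathbb E\big[|X|\mathbf 1_{|X|>a}\big]=e^{-a^2/2}\,\mathbb E|X|=\tfrac12\mathbb E|X|. \tag{1}$$

Set $\rho^*=\mathbb P(|X|>a)=0.23903\ldots$.

**Definition 2 (regularity):** $F$ is *$\lambda$-smooth* if it is differentiable and $\|\nabla F(\theta)-\nabla F(\theta')\|\le\lambda\|\theta-\theta'\|$ for all $\theta,\theta'$. It is *$L$-Lipschitz on $\Theta$* if $|F(\theta)-F(\theta')|\le L\|\theta-\theta'\|$ for $\theta,\theta'\in\Theta$.

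**Theorem 1:** *Let $\Theta$ be closed and convex with diameter $B<\infty$. Let $F$ be concave, $\lambda$-smooth and $L$-Lipschitz on $\Theta$, and let $\theta^*$ maximize $F$ on $\Theta$. Given $\rho<\rho^*$, take any $\beta\in(0,1]$ such that*

$$\Delta:=\rho^*-\rho-\beta^2/117>0 .$$

*Run Algorithm 1 with*

$$k\ge\frac{400\,d}{\Delta^2},\qquad \delta_t\le\frac{\beta L}{d\lambda\sqrt{t+1}},\qquad \eta_t=\frac{B}{L\sqrt{t+1}}.$$

*Then for every $\gamma\in(0,1)$ and $T\le\gamma e^{d}$, with probability at least $1-\gamma$,*

$$F(\theta^*)-\frac1T\sum_{t=0}^{T-1}F(\theta_t)\le\frac{13}{2}\,\frac{BL}{\sqrt T}. \tag{2}$$

For $\rho\le0.23$, the level advertised in [1], we may take $\beta=1$. The radii, step sizes and conclusion are then those of [1, Theorem 1], with its universal constant $c_1$ equal to $1$. The requirement that $k$ be at least a constant times $d$ appears in [1, Lemma 2]. Our constant is explicit but large, and we have not optimized it.

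For arbitrary $\rho<\rho^*$ we may take $\beta=\min\{1,10\sqrt{\rho^*-\rho}\}$. Then $k$ of order $d/(\rho^*-\rho)^2$ suffices, as in [5].

The statement in [1] allows $\rho=\rho^*$ with $\beta=1$. However, the result it cites from [3] requires $\rho<\rho^*$, and its constants depend on $\rho$. The next proposition shows that no proof can remove either restriction.

**Proposition 1:** *Let $d\ge20$, $\beta\in(0,1]$ and $\rho\ge\rho^*-\beta^2/10^5$. There are an instance with $B=L=\lambda=1$ and an adversary with the following property. For $T=49$, any step sizes and any fixed radii $\delta_t\ge\beta/(7d)$, the probability that (2) fails tends to $1$ as $k\to\infty$.*

Whatever the constant $c_1>0$, the condition $49\le\frac12e^{c_1d}$ holds for large $d$. At $\rho=\rho^*$ the proposition applies to any positive radii, by taking $\beta$ small, so the endpoint claim is false. It also applies to the largest radii allowed in Theorem 1, since $\sqrt{t+1}\le7$ for $t<49$. Hence the term $\beta^2/117$ is necessary up to the value of the numerical constant, whose optimal value we do not determine.

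## IV. CONCLUSION

The convergence of RBO under adversarial corruption follows from a lower bound on one sum of independent Lipschitz functions. This gives a self-contained proof with explicit constants for every corruption fraction below $\rho^*$. The proof also shows that the radii need only shrink like $\sqrt{\rho^*-\rho}$ near the threshold, and this order is optimal.

## REFERENCES

[1] K. Choromanski, A. Pacchiano, J. Parker-Holder, J. Hsu, A. Iscen, D. Jain, and V. Sindhwani, "When random search is not enough: Sample-efficient and noise-robust blackbox optimization of RL policies," preprint, 2019.

[2] K. Choromanski, A. Pacchiano, J. Parker-Holder, Y. Tang, D. Jain, Y. Yang, A. Iscen, J. Hsu, and V. Sindhwani, "Provably robust blackbox optimization for reinforcement learning," arXiv:1903.02993, 2019.

[3] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. 39th ACM Symposium on Theory of Computing*, 2007, pp. 85–94.

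[4] M. Wang, W. Xu, and A. Tang, "The limits of error correction with $\ell_p$ decoding," arXiv:1006.0277, 2010.

[5] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *Symposium on Simplicity in Algorithms*, 2019. arXiv:1809.08055.

[6] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[8] S. Mendelson, "Learning without concentration," *Journal of the ACM*, vol. 62, no. 3, 2015.

[9] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

[10] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. 20th International Conference on Machine Learning*, 2003, pp. 928–936.

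## V. APPENDIX

### A. Proof of Theorem 1

If $d\le2$, then $T<8$, and (2) holds because its left side is at most $BL$. So assume $d\ge3$.

For $w\ge0$ let $b(x,w)=\big(\min\{-x,\,4x+5w\}\big)_+$. As a function of $x$ this is the triangular bump with vertices $(-5w/4,0)$, $(-w,w)$ and $(0,0)$. It is $4$-Lipschitz, equals $|x|$ on $[-w,0]$ and has area $5w^2/8$.

For a unit vector $u$ define

$$\psi_u(g)=|x|-2(|x|-a)_+-2b(x,w),\qquad\text{where } x=\langle g,u\rangle,\quad w=\frac{\beta\|g\|^2}{5d}.$$

The second term will pay for the adversary and the third for the Taylor error. For fixed $w$, the expression is a $9$-Lipschitz function of $x$ that vanishes at $0$. Therefore

$$|\psi_u(g)|\le9|\langle g,u\rangle|,\qquad|\psi_u(g)-\psi_{u'}(g)|\le9|\langle g,u-u'\rangle|. \tag{3}$$

Below, $u$ and $u'$ always range over unit vectors.

**Lemma 1:** *If the perturbations of epoch $t$ satisfy $\sum_i\psi_u(g_i)>2a\rho k$ for all $u$, then*

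$$\|v_t-\nabla F(\theta_t)\|\le\varepsilon_t:=\frac{5d\lambda\delta_t}{2\beta}.$$

*Proof:* Suppose that $v_t=\nabla F(\theta_t)+su$ with $s>\varepsilon_t$. Let $x_i,w_i$ be the values of $x,w$ at $g_i$. For $i\notin S$, concavity and smoothness give

$$\langle g_i,v_t\rangle-y_i=sx_i+r_i,\qquad 0\le r_i\le\tfrac12\lambda\delta_t\|g_i\|^2=\varepsilon_tw_i .$$

Decrease $s$ by a small $\zeta>0$. If $i\notin S$ and $x_i\notin[-w_i,0]$, the residual $sx_i+r_i$ is nonzero and has the sign of $x_i$, so its absolute value drops by $\zeta|x_i|$. Every other absolute residual grows by at most $\zeta|x_i|$. Since $v_t$ is a minimizer, these other indices carry at least half of $\sum_i|x_i|$. Thus

$$\frac12\sum_i|x_i|\le\sum_{i\in S}|x_i|+\sum_{i:\,x_i\in[-w_i,0]}|x_i|\le a\rho k+\sum_i(|x_i|-a)_++\sum_ib(x_i,w_i).$$

This says that $\sum_i\psi_u(g_i)\le2a\rho k$, a contradiction. ∎

Let $g\sim\mathcal N(0,I_d)$. By rotation invariance, $m=\mathbb E\psi_u(g)$ does not depend on $u$.

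**Lemma 2:** $m\ge2a(\rho+\Delta)$.

*Proof:* Put $X=\langle g,u\rangle$. By (1), $\mathbb E\big[|X|-2(|X|-a)_+\big]=2a\rho^*$.

The variable $\|g\|^2-X^2$ is independent of $X$ and has the $\chi^2_{d-1}$ density $f(q)\propto q^{(d-3)/2}e^{-q/2}\mathbf 1_{q>0}$, whose second moment is $d^2-1$. Since $e^{q/2}f(q)$ is nondecreasing, the joint density of $(X,\|g\|^2)$ at $(x,q)$ is

$$\frac{1}{\sqrt{2\pi}}\,e^{-x^2/2}f(q-x^2)\le\frac25f(q).$$

Integrating the triangle over $x$ first gives

$$\mathbb E\,b(X,w)\le\frac25\int_0^\infty\frac58\Big(\frac{\beta q}{5d}\Big)^2f(q)\,dq\le\frac{\beta^2}{100}.$$

Hence $m\ge2a\rho^*-\beta^2/50\ge2a(\rho^*-\beta^2/117)$, because $100a>117$. ∎

**Lemma 3:** *Let $D=\sup_u\sum_i\big(m-\psi_u(g_i)\big)$. Then $\mathbb P\big(D\ge45\sqrt{kd}\big)\le e^{-d}$.*

*Proof:* The function $\Phi(z)=\exp\big(z_+^2/(36^2k)\big)$ is convex and nondecreasing. Let $g_i'$ be independent copies of the $g_i$, and let $\sigma_i$ be independent uniform signs. Then

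$$\mathbb E\Phi(D)\le\mathbb E\Phi\Big(\sup_u\sum_i\sigma_i\big(\psi_u(g_i')-\psi_u(g_i)\big)\Big)\le\mathbb E\Phi\Big(\sup_u\sum_i2\sigma_i\psi_u(g_i)\Big).$$

The first step is Jensen's inequality, with the signs inserted by exchanging $g_i$ and $g_i'$. The second uses $\Phi(z+z')\le\frac12\Phi(2z)+\frac12\Phi(2z')$.

We now replace $h(u)=2\psi_u(g_i)$ by $\ell(u)=18\langle g_i,u\rangle$, one index $i$ at a time, and check that the expectation does not decrease. Condition on everything except $\sigma_i$, and let $A(u)$ be the sum of the other terms. Put $M_\pm=\sup_u(A\pm h)$ and $N_\pm=\sup_u(A\pm\ell)$. We have

$$\max M_\pm=\sup_u\big(A(u)+|h(u)|\big),\qquad M_++M_-=\sup_{u,u'}\big(A(u)+A(u')+|h(u)-h(u')|\big),$$

and the same identities hold for $N_\pm$ and $\ell$. So (3) gives $\max M_\pm\le\max N_\pm$ and $M_++M_-\le N_++N_-$. Lower the smaller of $N_\pm$ until the two sums agree. The resulting pair encloses $M_\pm$ and has the same midpoint. Convexity and monotonicity therefore give $\Phi(M_+)+\Phi(M_-)\le\Phi(N_+)+\Phi(N_-)$, as required.

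After all $k$ replacements the supremum is $18\|\sum_i\sigma_ig_i\|$, which is distributed as $18\sqrt k\,\|g\|$. Hence $\mathbb E\Phi(D)\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, and Markov's inequality gives

$$\mathbb P\big(D\ge45\sqrt{kd}\big)\le2^{d/2}e^{-25d/16}\le e^{-d}.\qquad∎$$

*Proof of Theorem 1:* By Lemma 3, with probability at least $1-Te^{-d}\ge1-\gamma$, every epoch has

$$D<45\sqrt{kd}\le\tfrac{45}{20}\Delta k<2a\Delta k .$$

On this event, Lemma 2 gives $\sum_i\psi_u(g_i)\ge km-D>2a\rho k$ for all $u$. By Lemma 1, for all $t<T$,

$$\|v_t-\nabla F(\theta_t)\|\le\varepsilon_t\le\frac{5L}{2\sqrt{t+1}}.$$

Write $R_t=\|\theta_t-\theta^*\|$ and $s_t=\|\theta_{t+1}-\theta_t\|$. The projection satisfies $\langle\theta_t+\eta_tv_t-\theta_{t+1},\,\theta^*-\theta_{t+1}\rangle\le0$, that is,

$$\langle v_t,\theta^*-\theta_{t+1}\rangle\le\frac{R_t^2-R_{t+1}^2-s_t^2}{2\eta_t}.$$

Using concavity, then the Lipschitz property and the error bound, we get

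$$\begin{aligned}
F(\theta^*)-F(\theta_t)&\le\langle\nabla F(\theta_t),\theta^*-\theta_{t+1}\rangle+\langle\nabla F(\theta_t),\theta_{t+1}-\theta_t\rangle\\
&\le\frac{R_t^2-R_{t+1}^2-s_t^2}{2\eta_t}+B\varepsilon_t+Ls_t\\
&\le\frac{R_t^2-R_{t+1}^2}{2\eta_t}+\frac{3BL}{\sqrt{t+1}},
\end{aligned}$$

where the last line uses $Ls_t-s_t^2/(2\eta_t)\le\eta_tL^2/2$.

Sum over $t<T$. Since $R_t\le B$ and $1/\eta_t$ increases, the first terms contribute at most $B^2/(2\eta_{T-1})=\frac12BL\sqrt T$. The second terms contribute at most $6BL\sqrt T$. Dividing by $T$ proves (2). ∎

### B. Proof of Proposition 1

This example is not used in the proof of Theorem 1. The adversary corrupts the measurements most aligned with the gradient, as in [5, Theorem 6.1]. The curvature of $F$ makes this attack succeed slightly below $\rho^*$.

Let $e_1$ be the first coordinate vector, and take

$$\Theta=\{se_1:0\le s\le1\},\qquad F(z)=z_1-\tfrac12\sum_{j\ge2}z_j^2,\qquad\theta_0=0 .$$

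It suffices to show that an epoch started at $0$ returns a vector $v_t$ with negative first coordinate, with probability tending to $1$. All 49 iterates then equal $0$ with probability tending to $1$, and the left side of (2) is $1>13/14$.

Put $\epsilon=\beta^2/10^5$ and choose $a'\in(a,2)$ with $\mathbb P(|X|>a')=\rho^*-2\epsilon$. For a perturbation $g$, let $X=\langle g,e_1\rangle$ and $Y=\|g\|^2-X^2$. The clean measurement is $y=X-\delta_tY/2$. The adversary reports $y=-X$ whenever $|X|>a'$, as long as its budget permits. Since $\rho^*-2\epsilon<\rho$, the budget suffices with probability tending to $1$.

Consider the limiting objective $J(v)=\mathbb E|\langle g,v\rangle-y|$. By (1), its derivative at $0$ in direction $e_1$ is

$$-\mathbb E[X\operatorname{sign}y]=-2\,\mathbb E\big[|X|\mathbf 1_{a<|X|\le a'}\big]+2\,\mathbb E\big[X\mathbf 1_{0<X<\min\{a',\,\delta_tY/2\}}\big].$$

The first term is at least $-8\epsilon$. For $d\ge20$, Chebyshev's inequality gives $\mathbb P(Y\ge d/2)\ge\frac12$, and on this event $\delta_tY/2\ge\beta/28$. The variable $X$ is independent of $Y$, and its density exceeds $\frac13$ on $[0,1/28]$. So the second term is at least $\frac16(\beta/28)^2>8\epsilon$, and the derivative is positive.

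It follows that $J(-se_1)<J(0)$ for some $s>0$. Moreover, $J$ is convex and is unchanged when the last $d-1$ coordinates of $v$ are negated. Hence $J(v)\ge J(\langle v,e_1\rangle e_1)\ge J(0)$ whenever $\langle v,e_1\rangle\ge0$.

Since $J(v)\to\infty$ as $\|v\|\to\infty$, we can choose $R>s$ such that $J\ge J(0)$ on the compact set

$$K=\{\|v\|=R\}\cup\{\|v\|\le R,\ \langle v,e_1\rangle\ge0\}.$$

The empirical objective, divided by $k$, converges to $J$ pointwise by the law of large numbers. Its Lipschitz constant is at most $\frac1k\sum_i\|g_i\|\to\mathbb E\|g\|$, so the convergence is uniform on compact sets. With probability tending to $1$, it is therefore larger everywhere on $K$ than at $-se_1$. By convexity the same holds outside the ball of radius $R$. Every minimizer then has negative first coordinate. ∎
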